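# Higher-Order Langevin Samples Are More Informative Than Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The states of a Markov chain are usually treated as an imperfect substitute for independent draws. We show that for $K$-th order Langevin dynamics the comparison is reversed. Suppose that the potential is strongly convex with bounded derivatives of orders $2,\dots,s$, and that only $q$ coordinates of the position are recorded, at $n$ times. For every $K\ge3$, the minimax rate for estimating the marginal density of these coordinates, in total variation or in $L^2$, is

$$\widetilde\Theta\Big(n^{-\frac{s}{2s+q_{\rm eff}}}\Big),\qquad q_{\rm eff}=\big(q-\min\{2K-3,\,2s\}\big)_+ .$$

Independent samples give $q_{\rm eff}=q$, so $n$ correlated positions can be worth as many as $n^2$ independent ones. The estimator uses no gradients, no auxiliary variables and no knowledge of the friction. The lower bound holds for all observation times, even sequentially chosen ones. We also find the minimax rate for a continuously observed path. With no higher-order smoothness and in any ambient dimension, fourth-order dynamics yields four-dimensional marginals at the rate $n^{-1/2}$, up to logarithms.

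## 1 Introduction

Consider a target density

$$p^*(x)\propto\exp(-U(x)),\qquad x\in\mathbb R^d, \tag{1}$$

with $U$ smooth and strongly convex. Langevin Monte Carlo explores $p^*$ by following a diffusion that leaves it invariant. The overdamped diffusion injects noise into the position, and the underdamped diffusion injects it into the velocity. Mou et al. (2021) moved the noise one step further away. Mahajan et al. (2025) treat a chain of $K$ variables driven at its far end; see also Monmarché (2023) and Dang et al. (2025). The position then has $K-1$ time derivatives, which their Picard–Lagrange scheme uses to interpolate the force along the path.

These works study how smoothness affects the cost of producing samples. We study how it affects the value of the samples. Suppose that some positions have been recorded, while the potential and the auxiliary variables are unavailable.

> *How much do $n$ positions of a $K$-th order Langevin dynamics reveal about the target, compared with $n$ independent draws?*

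Nearby positions on a smooth path are almost equal, so they appear redundant. Their differences, however, carry information about derivatives of the target. The conditional mean of the acceleration, given the position, is the score. We extend this fact to all orders: the $j$-th time derivative of the $j$-th Hermite polynomial of the velocity has conditional mean $\partial^jp^*/p^*$. The order $K$ determines how many such derivatives can be taken before Brownian noise appears.

We prove three results.

1. We determine the minimax rate from $n$ positions for all $K\ge3$, all integers $s\ge2$ and all $q\le d$. The dimension in the classical rate drops by $\min\{2K-3,2s\}$.
2. We show that equally spaced positions attain this rate whenever it is slower than $n^{-1/2}$. For a continuous record, the dimension drops by exactly $\min\{2K-2,2s+1\}$.
3. For $s=2$, we give an upper bound that depends only logarithmically on the ambient dimension.

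**Related works.** The closest results concern invariant density estimation for elliptic diffusions. A continuous record lowers the dimension by two (Dalalyan and Reiß, 2007; Strauch, 2018), a gain measured per unit of time. Per observation, the bounds of Amorino and Gloter (2022, 2023) at best equal the rate for independent data, and they prove this optimal in dimension one. Kernel estimators of the joint position–velocity density of second-order dynamics are studied by Cattiaux et al. (2014), Delattre et al. (2020) and Dexheimer and Strauch (2021). We know of no published minimax theory for the target of a $K$-th order dynamics, nor of an invariant density estimator whose gain grows without bound with the order.

The case $j=1$ of our identity underlies free-energy and force-based density estimators in molecular simulation (Darve et al., 2008; Rotenberg, 2020). Expanding in Hermite polynomials of the velocity is classical in kinetic theory (Risken, 1989). Meng et al. (2021) estimate higher-order scores of a noised density by denoising. Brückner et al. (2020) correct the bias of finite-difference velocities in second-order dynamics. Our multiscale design borrows the telescoping idea of Giles (2008). Our lower bound adapts coupling by change of measure (Guillin and Wang, 2012) and uses the scaling of fast linear controls found by Seidman (1988).

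**Organization.** Sections 2 and 3 describe the statistical problem and the dynamics. Section 4 constructs the estimators, and Section 5 states the results. Section 6 proves them, using estimates established in the appendix. Section 7 discusses limitations.

## 2 Preliminaries

Fix integers $K\ge3$, $s\ge2$ and $1\le q\le d$, and constants $0<m<L$ and $\Lambda>0$.

### 2.1 Assumptions on U

**Assumption 1** (Strong convexity and smoothness). $\nabla U(0)=0$ and $mI_d\preceq\nabla^2U\preceq LI_d$.

**Assumption 2** (Smoothness of order $s$). $U\in C^s$, and $\nabla^jU$ has spectral norm at most $\Lambda$ everywhere for $3\le j\le s$.

Let $\mathcal U_s$ be the class of such potentials. The case $s=K$ is the setting of Mahajan et al. (2025). The case $s=2$ requires no higher-order smoothness.

### 2.2 Risk and Notations

Let $X=(X_1,\dots,X_K)$ be the stationary process of Section 3. Let $y(t)\in\mathbb R^q$ be the first $q$ coordinates of the position $X_1(t)$. Write $p$ for the density of $y(0)$, which is a marginal of $p^*$, and $\Phi$ for its characteristic function.

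A *design* consists of times $t_1<\dots<t_n$, where $t_1$ is fixed and $t_{j+1}$ may depend measurably on $y(t_1),\dots,y(t_j)$. Define

$$\mathcal R_n=\inf_{\text{design}}\ \inf_{\hat p}\ \sup_{U\in\mathcal U_s}\mathbb E\|\hat p-p\| ,$$

where $\hat p$ is computed from $y(t_1),\dots,y(t_n)$. The norm is that of $L^1(\mathbb R^q)$ or $L^2(\mathbb R^q)$; the rates will be the same. Define $\mathcal R_T^{\rm path}$ likewise for estimators that see $(y(t))_{0\le t\le T}$. Put

$$\sigma=\min\{s,\,K-\tfrac32\},\qquad k=\lceil\sigma\rceil=\min\{s,\,K-1\}. \tag{2}$$

Thus $\sigma=k=s$ if $s\le K-2$, and $\sigma=k-\frac12$ otherwise.

Constants $c,C>0$ may depend on $(K,s,q,d,m,L,\Lambda)$ and on the friction $\gamma$, but not on $U$. Tildes hide powers of $\log n$ or $\log T$, and $n,T$ are taken large. For a random variable $G$, set $\|G\|_r=(\mathbb E|G|^r)^{1/r}$. We write $G=O_*(a)$ if $\|G\|_r\le C_ra$ for every finite $r$.

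## 3 Higher Order Langevin Dynamics

We use the dynamics of Mahajan et al. (2025):

$$\begin{aligned}
dX_1&=X_2\,dt,\qquad dX_2=(-\nabla U(X_1)+\gamma X_3)\,dt,\\
dX_j&=\gamma(X_{j+1}-X_{j-1})\,dt\qquad(3\le j<K),\\
dX_K&=-\gamma(X_{K-1}+X_K)\,dt+\sqrt{2\gamma}\,dB_t .
\end{aligned}\tag{3}$$

Its invariant law is $\mu=p^*\otimes\mathcal N(0,I_{(K-1)d})$, and we take $X(0)\sim\mu$. Let $b$ denote the drift, $\mathcal L$ the generator and $(\mathcal F_t)$ the filtration.

We assume $\gamma\ge\gamma_0(K,m,L)$, the threshold in Monmarché (2023, Theorem 9); see also Mahajan et al. (2025, Proposition 2). That theorem gives a symmetric matrix $S$ such that

$$cI\preceq S\preceq CI,\qquad\langle z-z',S(b(z)-b(z'))\rangle\le-c|z-z'|^2\quad\text{for all }z,z', \tag{4}$$

with constants depending only on $(K,m,L,\gamma)$. Hence the distance between two solutions driven by the same Brownian motion is at most $Ce^{-ct}$ times their initial distance.

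Let $H_j=\mathrm{He}_j/j!$, where $\mathrm{He}_j$ is the monic Hermite polynomial for the standard Gaussian law. Write $x_{2,a}$ for the $a$-th velocity coordinate.

**Proposition 1** (Hermite identity). *For $1\le j\le s$, $1\le a\le q$ and $\xi\in\mathbb R^q$,*

$$\mathbb E\Big[e^{i\xi\cdot y(0)}\,\big(\mathcal L^jH_j(x_{2,a})\big)(X(0))\Big]=(-i\xi_a)^j\,\Phi(\xi). \tag{5}$$

*Equivalently, the conditional mean of $\mathcal L^jH_j(x_{2,a})$ given $y$ is $\partial_a^jp/p$.*

For example, when $K\ge4$ the case $j=2$ reads $\mathbb E[\ddot y_a^2+\dot y_a\dddot y_a\mid y]=\partial_a^2p/p$. The proof is in Section 6.1.

## 4 Estimation

We apply (5) with $j=k$ and divide by $(-i\xi_a)^k$. This damps the statistical error at high frequencies. To compute the left side from positions alone, we use Lagrange interpolation twice.

Fix a small step $h$. First, extrapolate difference quotients to step zero:

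$$Y_a(t)=\sum_{j=1}^s(-1)^{j-1}\binom sj\,H_k\Big(\frac{y_a(t+jh)-y_a(t)}{jh}\Big). \tag{6}$$

These coefficients recover $P(0)$ from $P(h),\dots,P(sh)$ for every polynomial $P$ of degree less than $s$.

Second, differentiate in time. Let $M=s+k-1$, let $\ell_0,\dots,\ell_M$ be the Lagrange basis for the nodes $0,\dots,M$, and set

$$W_a(t)=h^{-k}\sum_{l=0}^M\omega_l\,Y_a(t+lh),\qquad\omega_l=\ell_l^{(k)}(0). \tag{7}$$

This uses positions in $[t,t+M'h]$, where $M'=M+s$. We assume $M'h\le1$.

Given $\xi$, let $a=a(\xi)$ maximize $|\xi_a|$, and drop the subscript $a$. Write $\phi_\xi(t)=e^{i\xi\cdot y(t)}$. We give two statistics $F_\xi$ whose mean is $\mathbb E[\phi_\xi(0)W(0)]$. Each is repeated $N$ times, at time shifts $0,\Delta,\dots,(N-1)\Delta$.

**Uniform design.** Observe $y$ at $0,h,\dots,(n-1)h$, where $nh\ge1$. Let $t_*\le\frac12$ be the constant fixed in Appendix B.2. Set $J=\lfloor t_*/h\rfloor$, $\Delta=Jh$ and

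$$F_\xi=\frac1J\sum_{j=0}^{J-1}\phi_\xi(jh)\,W(jh). \tag{8}$$

The data allow $N\asymp nh$ repetitions.

**Multiscale design.** Take $h=2^{-\lceil\log_2n\rceil}$ and $\Delta=2$. Since $\sum_l\omega_l=0$, the stationary process

$$V(t)=-h^{1-k}\sum_{l=0}^{M-1}(\omega_0+\dots+\omega_l)\,Y(t+lh)$$

satisfies $V(t+h)-V(t)=hW(t)$. Set

$$F_\xi=\phi_\xi(0)\big(V(1)-V(0)\big)+\sum_{\tau\in\{h,2h,4h,\dots,1/2\}}\frac{\big(\phi_\xi(\tau)-\phi_\xi(0)\big)\big(V(2\tau)-V(\tau)\big)}{2\tau}. \tag{9}$$

To compute its mean, let $D(\tau)=\tau^{-1}\mathbb E[\phi_\xi(0)(V(\tau)-V(0))]$. By stationarity, the summand indexed by $\tau$ has mean $D(\tau)-D(2\tau)$. Therefore $\mathbb EF_\xi=D(h)=\mathbb E[\phi_\xi(0)W(0)]$. One repetition uses $O(\log n)$ positions, the same ones for every $\xi$, so we may take $N\asymp n/\log n$.

> **Algorithm 1** (Density estimation from Langevin positions)
>
> **Input:** positions from either design, and a cutoff $1\le R\le n$.
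>
> 1. For $|\xi|<1$, let $\widehat\Phi(\xi)=N^{-1}\sum_{j<N}\phi_\xi(j\Delta)$.
> 2. For $1\le|\xi|\le R$, let $\widehat\Phi(\xi)$ be the average of the $N$ shifts of $F_\xi$, divided by $(-i\xi_a)^k$.
> 3. Project each $\widehat\Phi(\xi)$ onto the unit disc.
>
> **Output:** $\hat p(y)=(2\pi)^{-q}\,\mathrm{Re}\int_{|\xi|\le R}e^{-i\xi\cdot y}\,\widehat\Phi(\xi)\,d\xi$.

## 5 Main Results

**Theorem 1** ($n$ positions). *For all $K\ge3$, $s\ge2$ and $1\le q\le d$,*

$$\mathcal R_n=\widetilde\Theta\Big(n^{-\frac{s}{2s+(q-2\sigma)_+}}\Big),\qquad 2\sigma=\min\{2K-3,\,2s\}.$$

*The multiscale design attains this rate.*

**Theorem 2** (Uniform grids and continuous records). *For all sufficiently small $h$ and all $n\ge1/h$, Algorithm 1 with the uniform design and $R=1/h$ satisfies*

$$\sup_{U\in\mathcal U_s}\mathbb E\|\hat p-p\|_{L^2}^2\le Ch^{2s}+C\log^2n\;\frac{1+h^{2\sigma+1-q}}{nh}. \tag{10}$$

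*If $q>2\sigma$, the step $h=n^{-1/(2s+q-2\sigma)}$ attains the rate of Theorem 1. Moreover, for every $q$,*

$$\mathcal R_T^{\rm path}=\widetilde\Theta\Big(T^{-\frac{s}{2s+(q-2\sigma-1)_+}}\Big).$$

**Theorem 3** (High ambient dimension). *Let $s=2$. Algorithm 1 with the multiscale design and $R=n^{1/(4+(q-2\sigma)_+)}$ satisfies*

$$\sup_{U\in\mathcal U_2}\mathbb E\|\hat p-p\|_{L^2}^2\le C\log^5(nd)\;n^{-\frac4{4+(q-2\sigma)_+}},$$

*where $C$ and the required size of $n$ do not depend on $d$.*

*Remark 5.1* (Independent samples). The rate from $n$ independent draws is the classical $n^{-s/(2s+q)}$; the family in Section 6.4 gives the lower bound within $\mathcal U_s$. Up to logarithms, $n$ Langevin positions are therefore worth $n^{(2s+q)/(2s+(q-2\sigma)_+)}$ independent draws. This exponent always exceeds one. For $s=2$ and $K=q=4$ it equals two. In the setting of Mahajan et al. (2025), with $s=K$ and $q=d\ge2K-3$, the rate improves from $n^{-K/(d+2K)}$ to $n^{-K/(d+3)}$.

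*Remark 5.2* (Saturation). The rate does not improve beyond $K=s+2$. At that order, for $q=d\ge2s$, it is $n^{-s/d}$. Even $n$ adaptive exact queries of $(U,\nabla U)$ cannot do better. Indeed, take about $2n$ cubes in the construction of Section 6.4. The queries leave half of them unvisited, which forces an error of order $n^{-s/d}$.

*Remark 5.3* (Approximate data). The upper bounds in Theorems 1 and 2 persist if each position is recorded with mean-square error $n^{-A}$, for a large enough constant $A$. To see this, note that perturbing the data by at most $\epsilon$ changes the projected $\widehat\Phi(\xi)$ by at most $n^C(1+\max_j|y(t_j)|)^C\min\{1,\epsilon\}$. This covers rounding to $O(\log n)$ bits. By (4), it covers a start at the origin followed by a burn-in of length $O(\log n)$. It also covers a strongly convergent integrator, such as the Picard–Lagrange scheme, run with a sufficiently small step.

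## 6 Proofs

Section 6.1 proves the Hermite identity. Sections 6.2 and 6.3 give the upper bounds, and Section 6.4 gives the lower bounds.

### 6.1 Settings

The generator and its adjoint in $L^2(\mu)$ are $\mathcal L=\mathcal T+\mathcal O$ and $\mathcal L^*=-\mathcal T+\mathcal O$, where

$$\mathcal T=x_2\cdot\nabla_1-\nabla U\cdot\nabla_2+\gamma\sum_{j=2}^{K-1}(x_{j+1}\cdot\nabla_j-x_j\cdot\nabla_{j+1}),\qquad\mathcal O=\gamma(\Delta_K-x_K\cdot\nabla_K).$$

The drift is Lipschitz and $\mu$ has a positive $C^1$ density. Hence the time reversal of $X$ is the diffusion with generator $\mathcal L^*$ (Haussmann and Pardoux, 1986).

Let $\mathcal A_j$ be the polynomials in the coordinates of $x_1,\dots,x_K$ and in the partial derivatives of $U$ at $x_1$ of orders $1,\dots,j$. For $j<s$, both $\mathcal L$ and $\mathcal L^*$ map $\mathcal A_j$ into $\mathcal A_{j+1}$. Each fixed element of $\mathcal A_s$ is $O_*(1)$ under $\mu$. Itô's formula applies to elements of $\mathcal A_{s-1}$, because they are $C^1$ in $x_1$ and smooth in $x_K$.

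Suppose that $f$ is $e^{i\xi\cdot y}$ times an element of $\mathcal A_{s-1}$, and that $\rho\in L^2(\mu)$. Dynkin's formula for the reversed process gives

$$\frac d{dt}\mathbb E\big[f(X(0))\rho(X(t))\big]=\mathbb E\big[(\mathcal L^*f)(X(0))\,\rho(X(t))\big],\qquad t\ge0. \tag{11}$$

If $\rho\in\mathcal A_{s-1}$, the derivative also equals $\mathbb E[f(X(0))(\mathcal L\rho)(X(t))]$. These derivatives are continuous in $t$, by strong continuity of the semigroup. By induction, for $j\le s$,

$$\mathcal L^{*j}e^{i\xi\cdot y}=e^{i\xi\cdot y}\sum_{|\alpha|\le j}\xi^\alpha f_{j,\alpha},\qquad f_{j,\alpha}\in\mathcal A_j\text{ independent of }\xi. \tag{12}$$

Assumption 1 bounds the conditional density of $y$ given the other coordinates by $(L/2\pi)^{q/2}$, and hence bounds $p$ as well. Plancherel's theorem applied to $p\,\mathbb E[G\mid y(0)]$ now gives, for every random variable $G$,

$$\int_{\mathbb R^q}\big|\mathbb E[\phi_\xi(0)G]\big|^2d\xi\le(2\pi L)^{q/2}\,\mathbb E|G|^2. \tag{13}$$

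**Proof of Proposition 1.** Integration by parts turns the left side of (5) into $\int H_j(x_{2,a})\,\mathcal L^{*j}e^{i\xi\cdot y}\,d\mu$. The only term of $\mathcal L^*$ that raises the degree in $(x_2,\dots,x_K)$ is $-x_2\cdot\nabla_1$. Therefore

$$\mathcal L^{*j}e^{i\xi\cdot y}=\Big(-i\sum_{a'\le q}\xi_{a'}x_{2,a'}\Big)^je^{i\xi\cdot y}+\text{terms of degree less than $j$ in }(x_2,\dots,x_K).$$

Given $x_1$, these variables are standard Gaussian. The polynomial $H_j(x_{2,a})$ has inner product one with $x_{2,a}^j$, and is orthogonal to every other monomial of degree at most $j$. This proves (5). ∎

### 6.2 Error Decomposition

Projecting onto the unit disc and taking real parts can only reduce the error, so we ignore both steps. By Plancherel's theorem,

$$(2\pi)^q\,\mathbb E\|\hat p-p\|_{L^2}^2\le\underbrace{\int_{|\xi|>R}|\Phi|^2}_{\text{(I) Truncation}}+\underbrace{\int_{1\le|\xi|\le R}|\mathbb E\widehat\Phi-\Phi|^2}_{\text{(II) Interpolation bias}}+\underbrace{\int_{|\xi|\le R}\operatorname{Var}\widehat\Phi}_{\text{(III) Variance}}. \tag{14}$$

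Write $g=H_k(x_{2,a})$. The following lemma is proved in Appendix A.

**Lemma 2** (The weights).

1. *Define $\rho_h$ by $\rho_h(X(0))=\mathbb E[Y(0)\mid X(0)]-g(X(0))$. Then $\rho_h(X(0))=O_*(h^s)$.*
2. *$W(0)=O_*(h^{\sigma-k})$ and $\mathbb E[W(0)\mid X(0)]=O_*(1)$.*
3. *If $\tau=Jh\le1$ for an integer $J\ge1$, and each $c_j$ is $\mathcal F_{jh}$-measurable with $|c_j|\le1$, then $h\sum_{j<J}c_jW(jh)=O_*(\tau^{1+\sigma-k})$.*

### 6.3 Bounds for the Three Error Components

**Truncation.** Equations (5) and (13) with $j=s$ give $\int|\xi|^{2s}|\Phi|^2\le C$. Thus $\text{(I)}\le CR^{-2s}$.

**Interpolation bias.** Formula (7) needs $s+k$ time derivatives, although $U$ has only $s$ derivatives. We obtain them by differentiating a correlation function $s$ times forward and $k$ times backward.

**Proposition 3.** $\text{(II)}\le Ch^{2s}$.

*Proof.* Let $\mathcal D_hE=h^{-k}\sum_l\omega_lE(lh)$. This equals $E^{(k)}(0)$ for polynomials $E$ of degree less than $s+k$. Taylor's formula gives bounded kernels $\kappa_0,\kappa_1$, independent of $h$, such that

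$$\mathcal D_hE=\int_0^M\kappa_0(\tau)E^{(k)}(\tau h)\,d\tau,\qquad\mathcal D_hE-E^{(k)}(0)=h^s\int_0^M\kappa_1(\tau)E^{(s+k)}(\tau h)\,d\tau,$$

for $E\in C^k$ and $E\in C^{s+k}$ respectively.

Put $E_\rho(t)=\mathbb E[\phi_\xi(0)\rho(X(t))]$. By the Markov property, $\mathbb EF_\xi=\mathcal D_hE_g+\mathcal D_hE_{\rho_h}$. Proposition 1 gives $E_g^{(k)}(0)=(-i\xi_a)^k\Phi(\xi)$, and $E_g^{(s)}=E_{\mathcal L^sg}$. Applying (11) $k$ times to $E_{\mathcal L^sg}$ and to $E_{\rho_h}$ yields

$$\mathbb EF_\xi-(-i\xi_a)^k\Phi(\xi)=\int_0^M\mathbb E\Big[(\mathcal L^{*k}e^{i\xi\cdot y})(X(0))\,\big(h^s\kappa_1(\tau)\mathcal L^sg+\kappa_0(\tau)\rho_h\big)(X(\tau h))\Big]d\tau .$$

By (12), Lemma 2(1) and Hölder's inequality, the right side equals

$$\sum_{|\alpha|\le k}\xi^\alpha\,\mathbb E[\phi_\xi(0)G_{a,\alpha}],$$

where $\|G_{a,\alpha}\|_2\le Ch^s$ and, for each fixed $a$, the variable $G_{a,\alpha}$ does not depend on $\xi$. When $|\xi|\ge1$ and $a=a(\xi)$, we have $|\xi^\alpha|\le C|\xi_a|^k$. Divide by $|\xi_a|^k$ and apply (13) for each $a$ and $\alpha$. ∎

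**Variance.** The next proposition is proved in Appendix B.

**Proposition 4.** *Let $\mathcal V=\int_{1\le|\xi|\le R}|\xi|^{-2k}\,\mathbb E|F_\xi|^2\,d\xi$. For both designs, $\text{(III)}\le CN^{-1}(1+\mathcal V)\log n$. Moreover:*

1. *For the multiscale design, $\mathcal V\le CR^{(q-2\sigma)_+}\log^3n$.*
2. *For the uniform design with $R=1/h$, $\mathcal V\le CR^{(q-2\sigma-1)_+}\log n$.*

**Proof of the upper bounds in Theorems 1 and 2.** For the multiscale design, (14) gives

$$\mathbb E\|\hat p-p\|_{L^2}^2\le CR^{-2s}+Cn^{-1}R^{(q-2\sigma)_+}\log^5n .$$

Choose $R=n^{1/(2s+(q-2\sigma)_+)}$.

For the uniform design, (14) gives (10). Since $2\sigma$ is an integer, $q>2\sigma$ implies $q\ge2\sigma+1$, and the stated step then balances the two terms. Given a continuous record, use the uniform design with $h=T^{-1/(2s+(q-2\sigma-1)_+)}$ and $n=\lfloor T/h\rfloor$.

For the $L^1$ loss, set $\hat p=0$ outside a ball of radius $C\sqrt{\log n}$. The mass of $p$ outside this ball is at most $1/n$. Inside it, the Cauchy–Schwarz inequality costs only a power of $\log n$. ∎

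**Proof of Theorem 3.** Here $s=k=2$. The elements of $\mathcal A_2$ that occur in Lemma 2, in the truncation bound and in Proposition 3 are polynomials, with coefficients independent of $d$, in

$$x_{j,a},\qquad\partial_aU(x_1),\qquad(\nabla^2U(x_1)x_2)_a\qquad(2\le j\le K,\ a\le q).$$

The first variables are standard Gaussian. Given $x_1$, the third is centered Gaussian with variance at most $L^2$. For the second, integration by parts gives

$$\mathbb E(\partial_aU)^{2r}=(2r-1)\,\mathbb E\big[(\partial_aU)^{2r-2}\partial_a^2U\big]\le(2r-1)L\,\mathbb E(\partial_aU)^{2r-2}.$$

So all these moments are bounded independently of $d$, as are the constants in (4) and (13). The dimension enters only in Appendix B.1, where $\log n$ becomes $\log(nd)$. ∎

### 6.4 Lower Bounds

We may assume $d=q$, since further coordinates can be made independent Gaussians.

Let $U_0=\bar m|x|^2/2$ with $\bar m=(m+L)/2$. For an integer $1/\delta$, tile $[1,2]^q$ by $\delta^{-q}$ cubes $D_j=z_j+[0,\delta]^q$. Fix a nonzero $\psi\in C_c^\infty((0,1)^q)$. For $\theta\in\{0,1\}^{\delta^{-q}}$, set

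$$U_\theta=U_0+w_\theta,\qquad w_\theta(x)=\eta\,\delta^s\sum_j\theta_j\,\psi\Big(\frac{x-z_j}\delta\Big).$$

Then $\|\nabla^jw_\theta\|_\infty\le C_j\eta\delta^{s-j}$ for all $j$. Hence $U_\theta\in\mathcal U_s$ whenever $\eta\le\eta_0$, for a small constant $\eta_0\le1$.

The densities $p_\theta$ are bounded below on $[1,2]^q$. If $\theta_j\ne\theta_j'$, then on $D_j$ the function $\log(p_\theta/p_{\theta'})$ is a constant plus or minus the $j$-th bump. Since $\inf_{c'}\int_{[0,1]^q}|\psi-c'|>0$,

$$\|p_\theta-p_{\theta'}\|_{L^1(D_j)}\ge c\,\eta\,\delta^{s+q}. \tag{15}$$

Take $\theta$ uniform on a set of at least $\exp(c\delta^{-q})$ vectors at mutual Hamming distance at least $\delta^{-q}/8$. Such a set exists by the Varshamov–Gilbert bound. For $\delta$ below a constant, Fano's inequality gives the following implication (Tsybakov, 2009, Chapter 2):

$$I(\theta;\text{data})\le c\,\delta^{-q}\quad\Longrightarrow\quad\max_\theta\mathbb E_\theta\|\hat p-p_\theta\|_{L^1([1,2]^q)}\ge c\,\eta\,\delta^s. \tag{16}$$

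This loss is at most each of the two losses under consideration.

The position alone is not Markov. Revealing all of $X$ would disclose too much, because $X_2$ and $X_3$ at nearby times determine the force. Instead we reveal the derivatives of the position,

$$Z=(x,\dot x,\dots,x^{(K-1)}),\qquad x=X_1.$$

Appendix C shows that $Z$ is a stationary Markov process and proves the next proposition. Write $Q^\theta_\tau$ for the transition kernel of $Z$ and $\nu_\theta$ for its stationary law. Let $\bar\nu$ have density proportional to $(1+|z|)^{-Kq-1}$.

**Proposition 5** (Information in one observation).

1. *For every $\tau>0$,*
$$\mathrm{KL}\big(Q^\theta_\tau(Z(0),\cdot)\,\|\,Q^0_\tau(Z(0),\cdot)\big)\le C\eta^2\delta^{2s-2K+2}\min\{\tau,\delta\}\,(1+|X(0)|)^C.$$
2. *For every $\tau\ge\delta^{2K}$, $\ \mathrm{KL}(Q^\theta_\tau(Z(0),\cdot)\,\|\,\bar\nu)\le C\log(e/\delta)\,(1+|X(0)|)^C$.*
3. *$\mathrm{KL}(\nu_\theta\|\nu_0)\le C\eta^2\delta^{2s-2K+3}$ and $\mathrm{KL}(\nu_\theta\|\bar\nu)\le C\log(e/\delta)$.*
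4. *For $T\ge1$, the divergence of the law of $Z|_{[0,T]}$ under $\theta$ from its law under $0$ is at most $CT\eta^2\delta^{2s-2K+2}$.*

The main point is the factor $\min\{\tau,\delta\}$: the bound stops growing once the waiting time exceeds $\delta$.

**Proof of the lower bound in Theorem 1.** We first control the state at the observation times. Let $\Psi(z)=\exp(c_1z^\top Sz)$ with $c_1$ small. Since $b(0)=0$, (4) gives

$$\mathcal L\Psi\le(C-c|z|^2)\Psi\le C'-\Psi .$$

By the strong Markov property, $\mathbb E\Psi(X(t_{j+1}))\le\mathbb E\Psi(X(t_j))+C'$ for every design. Thus $\mathbb E\Psi(X(t_j))\le Cn$, and every fixed moment of $X(t_j)$ is at most a power of $\log n$.

For any reference law, the mutual information between $\theta$ and $(Z(t_1),\dots,Z(t_n))$ is at most the largest divergence from that law. We use two references, both following the given design. The first is the model $\theta=0$. The second draws from $\bar\nu$ initially and after every gap of length at least $\delta^{2K}$, and uses $Q^0$ after shorter gaps. The chain rule and Proposition 5 give

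$$I(\theta;\text{data})\le Cn\log^Cn\cdot\min\big\{\eta^2\delta^{2s-2K+3},\ \log(e/\delta)\big\}. \tag{17}$$

For $\eta=\eta_0$, the minimum is at most $\delta^{2s-2\sigma}\log(e/\delta)$. So (16) applies with $1/\delta=\lceil(n\log^{C'}n)^{1/(2s+q-2\sigma)}\rceil$ for large $C'$. It gives $\mathcal R_n=\widetilde\Omega(n^{-s/(2s+q-2\sigma)})$.

Alternatively, fix $\delta$ and take $\eta=(n\log^{C'}n)^{-1/2}$. This gives $\mathcal R_n=\widetilde\Omega(n^{-1/2})$. The larger of the two bounds is the claimed rate. ∎

**Proof of the lower bound in Theorem 2.** Fixing $\delta$ and taking $\eta=cT^{-1/2}$ in Proposition 5(4) gives $\mathcal R_T^{\rm path}\ge cT^{-1/2}$. It remains to treat $q>2\sigma+1$. Take $\eta=\eta_0$ and $1/\delta=\lceil(C'T)^{1/(2s+q-2\sigma-1)}\rceil$ with $C'$ large. If $s\ge K-1$, Proposition 5(4) and (16) give risk at least $c\delta^s$.

If $s\le K-2$, our choice gives $T\delta^{q-1}\le1/C'$. Let $\theta^{(j)}$ be $\theta$ with its $j$-th bit flipped, and let $\mathbb P_\theta$ be the law of the path. The stationary laws of $X$ under $\theta$ and $\theta^{(j)}$ differ by at most $C\delta^s$ in total variation. From a common start and with common noise, the two processes agree until the position enters $D_j$.

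A curve of length $\ell$ meets at most $C(1+\ell/\delta)$ cubes, and the expected length of the position path is at most $CT$. Therefore

$$\delta^q\sum_j\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^{(j)}})\le C\delta^s+CT\delta^{q-1}\le\tfrac12 .$$

Now apply Assouad's argument. Pair $\theta$ with $\theta^{(j)}$ on $D_j$, use (15), and average over all $\theta$. The average risk is at least the average of

$$c\,\delta^{s+q}\sum_j\big(1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^{(j)}})\big),$$

which is at least $c\delta^s/2$. ∎

## 7 Discussion

Raising the order of a Langevin dynamics increases the information in its recorded positions. Third-order dynamics removes three dimensions from the density estimation problem. Each further order removes two more, until the total reaches $2s$ or the rate becomes parametric.

Our results count recorded positions or elapsed time. They do not lower the number of gradient evaluations needed to simulate the path. For $s>2$, our constants depend on the ambient dimension. We have not determined the exact logarithmic factors, or the rate on a prescribed coarse grid. On such a grid each observation integrates the force along a longer arc, which suggests a tomographic problem.

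## Organization of the Appendix

Appendix A analyzes the weights, Appendix B bounds the variance, and Appendix C bounds the information in one observation.

## A Proof of Lemma 2

We use an Itô–Taylor expansion (Kloeden and Platen, 1992). For $f\in\mathcal A_{s-1}$,

$$f(X(t))=f(X(0))+\int_0^t\mathcal Lf(X)\,dt'+\sqrt{2\gamma}\int_0^t\nabla_Kf(X)\cdot dB .$$

Give weight $1$ to a time integration and weight $\frac12$ to a Brownian integration. Apply the formula to $f=x_{2,a}$. Apply it again to the integrand of every resulting iterated integral of total weight less than $s$, and continue. Such an integrand involves at most $s-1$ applications of $\mathcal L$, and $\nabla_K$ preserves each $\mathcal A_j$, so it lies in $\mathcal A_{s-1}$.

An iterated integral of weight $\omega$ with integrand in $\mathcal A_s$ is $O_*(t^\omega)$. This follows from stationarity and the Minkowski and Burkholder–Davis–Gundy inequalities. Hence, for $t\le1$,

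$$X_{2,a}(t)=\sum_{|\mathsf w|<s}f_{\mathsf w}(X(0))\,I_{\mathsf w}(t)+O_*(t^s). \tag{18}$$

The sum is finite, $I_{\mathsf w}$ is an iterated integral of $1$ of weight $|\mathsf w|$, and $f_{\mathsf w}\in\mathcal A_{s-1}$.

Let $\bar u(\tau)=(y_a(\tau)-y_a(0))/\tau$, which is the average of $X_{2,a}$ over $[0,\tau]$. It has the expansion (18), with each $I_{\mathsf w}$ replaced by its average $\bar I_{\mathsf w}(\tau)$.

**Part 1.** Dropping the remainder changes $H_k(\bar u(\tau))$ by $O_*(\tau^s)$. The family $(\bar I_{\mathsf w}(\tau))$ is independent of $X(0)$ and has the law of $(\tau^{|\mathsf w|}\bar I_{\mathsf w}(1))$. So the conditional mean of what remains is a polynomial in $\sqrt\tau$ with $O_*(1)$ coefficients and constant term $g(X(0))$.

An odd power of $\sqrt\tau$ comes from a product with an odd number of Brownian integrations. Its mean vanishes by the symmetry $B\mapsto-B$. Thus $\mathbb E[H_k(\bar u(\tau))\mid X(0)]$ is a polynomial in $\tau$ of degree less than $s$, with constant term $g(X(0))$, plus $O_*(\tau^s)$. The extrapolation (6) is exact on this polynomial.

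**Part 2.** The function $\mathcal L^jx_{2,a}$ depends only on $x_1,\dots,x_{j+2}$. A nonzero term of (18) that contains a Brownian integration therefore has weight at least $K-\frac32\ge\sigma$. It follows that $X_{2,a}(t)$ is a polynomial in $t$ of degree less than $k$, with $O_*(1)$ coefficients, plus $O_*(t^\sigma)$.

The same then holds for $g(X(t))$ and $H_k(\bar u(t))$, both with constant term $g(X(0))$. By (6) and stationarity, $Y(t)=g(X(t))+O_*(h^\sigma)$. The weights $\omega_l$ annihilate polynomials of degree less than $k$, so $W(0)=O_*(h^{\sigma-k})$.

For the conditional mean, the Markov property gives

$$\mathbb E[W(0)\mid X(0)]=h^{-k}\sum_l\omega_l\,\mathbb E\big[(g+\rho_h)(X(lh))\mid X(0)\big].$$

Applying Dynkin's formula $k$ times shows that $\mathbb E[g(X(t))\mid X(0)]$ is a polynomial of degree less than $k$ plus $O_*(t^k)$. So $g$ contributes $O_*(1)$. By Part 1, $\rho_h$ contributes $O_*(h^{s-k})$, and $s\ge k$.

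**Part 3.** If $\sigma=k$, use Part 2 and the triangle inequality. Suppose that $\sigma=k-\frac12$. The conditional means $c_j\mathbb E[W(jh)\mid\mathcal F_{jh}]$ contribute $O_*(\tau)$. The centered terms are $O_*(h^{-1/2})$, and they are martingale differences along each residue class of $j$ modulo $M'$. By Burkholder's inequality they contribute $O_*(h\sqrt J\,h^{-1/2})=O_*(\sqrt\tau)$. ∎

## B Proof of Proposition 4

### B.1 Decorrelation

Let $F$ be $F_\xi$ or $\phi_\xi(0)$, with $|\xi|\le n$. Let $F[t]$ be the same statistic computed from the path shifted by $t$. The variable $F$ is a function of at most $n$ positions at times in $[0,2]$. This function and its gradient are bounded by $n^C(1+|\cdot|)^C$.

Restart the process at time $2$ from an independent point with law $\mu$, keeping the same Brownian motion. For $t\ge2$, the resulting copy $F'[t]$ has the law of $F$ and is independent of $F$. By (4) and Hölder's inequality, $\|F[t]-F'[t]\|_2\le(nd)^Ce^{-ct}$. Hence

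$$|\operatorname{Cov}(F,F[t])|\le(nd)^Ce^{-ct}.$$

Use this bound for $t\ge C'\log(nd)$, and use $\mathbb E|F|^2$ for smaller $t$. Since $\Delta\ge c$,

$$\operatorname{Var}\Big(\frac1N\sum_{j<N}F[j\Delta]\Big)\le\frac{C\log(nd)}N\,\mathbb E|F|^2+n^{-q-1}.$$

Divide by $|\xi_a|^{2k}$ when $|\xi|\ge1$, and integrate over $|\xi|\le R$. Since $R,N\le n$, this gives the bound on (III).

### B.2 Second Moments

**Multiscale design.** Lemma 2(3) gives $\|V(2\tau)-V(\tau)\|_4\le C\tau^{1+\sigma-k}$ and $\|V(1)-V(0)\|_2\le C$. The velocity is standard Gaussian, so

$$\|\phi_\xi(\tau)-\phi_\xi(0)\|_4\le C\min\{1,\tau|\xi|\}\le C(\tau|\xi|)^{k-\sigma}.$$

For $|\xi|\ge1$, each of the $O(\log n)$ terms in (9) thus has $L^2$ norm at most $C|\xi|^{k-\sigma}$. Therefore $\mathcal V\le C\log^2n\int_{1\le|\xi|\le R}|\xi|^{-2\sigma}d\xi$, which proves Part 1.

**Uniform design.** Lemma 2(3) with $c_j=\phi_\xi(jh)$ gives $\mathbb E|F_\xi|^2\le C$. This proves Part 2 if $2k=2\sigma+1$, and also if $q=1$.

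Suppose now that $\sigma=k$ and $q\ge2$. We need to gain one more factor of $|\xi|^{-1}$, which comes from the ballistic motion of the position.

Change the first $q$ coordinates of $X_2(0)$ by a vector $v$, keeping the other initial data and $B$ fixed. By Grönwall's inequality, $y(t)$ changes by $tv+O(t^2|v|)$ for $t\le1$. Fix $t_*\le\frac12$ so that this change has norm at least $t|v|/2$ for all $t\le t_*$. These $q$ velocity coordinates are independent of everything held fixed and have a bounded density. Hence $y(t)-y(0)$ has density at most $Ct^{-q}$ for $t\le t_*$.

Let $1\le r\le1/h$. Bound the indicator of $\{|\xi|\le r\}$ by $Ce^{-|\xi|^2/2r^2}$ and expand (8):

$$\int_{|\xi|\le r}\mathbb E|F_\xi|^2d\xi\le\frac{Cr^q}{J^2}\sum_{a\le q}\sum_{j,l<J}\mathbb E\Big[|W_a(jh)W_a(lh)|\,e^{-r^2|y(jh)-y(lh)|^2/2}\Big].$$

Here $\|W_a\|_8\le C$ by Lemma 2(2). By Hölder's inequality and the density bound, each expectation is at most $C(1+rh|j-l|)^{-3q/4}$. Since $3q/4>1$ and $rh\le1$, the double sum is at most $CJ/(rh)$. As $Jh\asymp1$, the integral is at most $Cr^{q-1}$. Summing $r^{q-1-2k}$ over dyadic shells proves Part 2. ∎

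## C Proof of Proposition 5

### C.1 An Equation for the Position

Put $f(t)=\nabla w_\theta(x(t))$. Since $U_\theta$ is smooth, (3) shows that $x\in C^{K-1}$. The equations give

$$X_2=\dot x,\qquad\gamma X_3=\ddot x+\bar mx+f,\qquad\gamma X_{j+1}=\dot X_j+\gamma X_{j-1}\quad(3\le j<K).$$

By induction, for $3\le j\le K$,

$$\gamma^{j-2}X_j=P_j(\partial_t)x+\Gamma_j(\partial_t)f, \tag{19}$$

where $P_j$ and $\Gamma_j$ are monic polynomials of degrees $j-1$ and $j-3$ that do not depend on $\theta$. The right side is $x^{(j-1)}$ plus a smooth function of lower derivatives of $x$. So $X(t)\mapsto Z(t)$ is a triangular bijection, and $Z$ is a stationary Markov process.

Substituting into the last equation of (3) gives

$$dZ=AZ\,dt+\mathbf e_K\big(c_\gamma\,dB-\Gamma(\partial_t)f\,dt\big),\qquad c_\gamma=\gamma^{K-2}\sqrt{2\gamma}. \tag{20}$$

Here $A$ is the $K\times K$ companion matrix of a monic polynomial $P$ of degree $K$, and $\Gamma$ has degree $K-2$. The vector $\mathbf e_K$ is the last basis vector, and matrices act blockwise. None of these objects depends on $\theta$. For $\theta=0$ the bijection is linear, so (4) gives $\|e^{tA}\|\le Ce^{-ct}$.

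We claim that

$$\begin{aligned}|x^{(j)}(t)|&\le C\delta^{1-j}(1+|X(t)|)^C&&(1\le j\le K-1),\\|f^{(j)}(t)|&\le C\eta\,\delta^{s-1-j}(1+|X(t)|)^C&&(0\le j\le K-2).\end{aligned} \tag{21}$$

The proof is by induction on $j$, starting from $|f|\le C\eta\delta^{s-1}$. By (19), $x^{(j)}$ is a fixed linear combination of the blocks of $X$ and of $f,\dots,f^{(j-2)}$. This gives the first bound. By Faà di Bruno's formula, $f^{(j)}$ is a sum of terms $\nabla^{l+1}w_\theta[x^{(j_1)},\dots,x^{(j_l)}]$ with $j_1+\dots+j_l=j$. Each is at most $C\eta\delta^{s-1-l}\delta^{l-j}(1+|X|)^C$, which gives the second.

Finally, comparison with a stationary copy through (4) gives, for every $r\ge1$,

$$\sup_{t\ge0}\mathbb E\big[(1+|X(t)|)^r\mid X(0)\big]\le C_r(1+|X(0)|)^r. \tag{22}$$

### C.2 A Control Estimate

**Lemma C.1.** *For each $\ell>0$ there is a deterministic function $\zeta_\ell$ on $[0,\ell]$, jointly continuous in $(\ell,t)$, such that*

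$$\int_0^\ell e^{(\ell-t)A}\mathbf e_K\,\zeta_\ell(t)\,dt=e^{\ell A}\Gamma(A)\mathbf e_K,\qquad\|\zeta_\ell\|_{L^2}\le C\ell^{3/2-K}e^{-c\ell}.$$

*For $\ell\le1$, the Gaussian law $Q^0_\ell(z,\cdot)$ has covariance at least $c\,\ell^{2K-1}I$.*

*Proof.* Let $G$ range over the $K$-dimensional space of solutions of $P(\partial_t)G=0$. For $\ell\le1$, the function $t\mapsto G(\ell t)$ solves a monic equation whose coefficients extend continuously to $\ell=0$. For each such equation, the $L^2[0,1]$ norm of the solution is a norm on its initial data. Compactness therefore gives

$$\sup_{[0,\ell]}|G^{(j)}|\le C\ell^{-j-1/2}\|G\|_{L^2[0,\ell]},\qquad j<K,\quad\ell\le1. \tag{23}$$

For $\ell\ge1$, stability of $A$ gives $|G^{(j)}(\ell)|\le Ce^{-c\ell}\|G\|_{L^2[0,1]}$.

So the functional $G\mapsto(\Gamma(\partial_t)G)(\ell)$ has norm at most $C\ell^{3/2-K}e^{-c\ell}$ with respect to $L^2[0,\ell]$. Write its Riesz representation on the solution space as $\int_0^\ell G(\ell-t)\zeta_\ell(t)\,dt$. The formula for $\zeta_\ell$ in terms of the Gram matrix shows continuity. Applying the representation to the entries of $e^{tA}\mathbf e_K$ proves the first claim.

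For the second, apply (23) at $t=0$ to $G(t)=v^\top e^{tA}\mathbf e_K$. The vectors $A^j\mathbf e_K$, $j<K$, form a basis, so $\|G\|_{L^2[0,\ell]}^2\ge c\,\ell^{2K-1}|v|^2$. ∎

### C.3 The Divergence Bounds

We use Föllmer's inequality, in the form given by Lehec (2013). If $u$ is progressively measurable for a filtration in which $B$ is a Brownian motion, then the law of $B+\int_0^\cdot u$ has divergence at most $\frac12\mathbb E\int|u|^2$ from Wiener measure.

**Part 1.** Condition on $X(0)$. Suppose that an adapted process $u$ satisfies

$$\int_0^\tau e^{(\tau-t)A}\mathbf e_K\,u(t)\,dt=\int_0^\tau e^{(\tau-t)A}\mathbf e_K\,\Gamma(\partial_t)f(t)\,dt. \tag{24}$$

By (20), $Z(\tau)$ is then the image of $B-c_\gamma^{-1}\int_0^\cdot u$ under a fixed affine map that sends Wiener measure to $Q^0_\tau(Z(0),\cdot)$. By data processing, the divergence in Part 1 is at most $C\,\mathbb E[\int_0^\tau|u|^2\mid X(0)]$.

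If $\tau\le4\delta$, take $u=\Gamma(\partial_t)f$ and apply (21) and (22).

If $\tau>4\delta$, choose a smooth deterministic $\chi:[0,\tau]\to[0,1]$ with $|\chi^{(j)}|\le C\delta^{-j}$. Let it equal one within distance $\delta$ of the endpoints and vanish on $[2\delta,\tau-2\delta]$. Put $\tilde f=(1-\chi)f$ and $u=u_1+u_2$, where

$$u_1=\Gamma(\partial_t)(\chi f),\qquad u_2(t)=\int_0^t\zeta_{\tau-t'}(t-t')\,\tilde f(t')\,dt' .$$

Both processes are adapted. By Fubini's theorem and Lemma C.1, followed by integration by parts,

$$\int_0^\tau e^{(\tau-t)A}\mathbf e_K\,u_2\,dt=\int_0^\tau e^{(\tau-t)A}\Gamma(A)\mathbf e_K\,\tilde f\,dt=\int_0^\tau e^{(\tau-t)A}\mathbf e_K\,\Gamma(\partial_t)\tilde f\,dt .$$

There are no boundary terms because $\tilde f$ vanishes near both endpoints. So (24) holds.

The process $u_1$ is supported on a set of length at most $4\delta$. By (21) and (22),

$$\mathbb E\Big[\int_0^\tau|u_1|^2\,\Big|\,X(0)\Big]\le C\eta^2\delta^{2s-2K+3}(1+|X(0)|)^C .$$

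For $u_2$, Minkowski's inequality gives the deterministic bound

$$\|u_2\|_{L^2[0,\tau]}\le C\eta\,\delta^{s-1}\int_\delta^\infty\ell^{3/2-K}\,d\ell\le C\eta\,\delta^{s-K+3/2},$$

where we used $K\ge3$. This proves Part 1.

**Part 2.** Let $\tau_0=\delta^{2K}$. The law $Q^\theta_\tau(Z(0),\cdot)$ is a mixture of the laws $Q^\theta_{\tau_0}(z,\cdot)$ over $z=Z(\tau-\tau_0)$. By Lemma C.1, the density of $Q^0_{\tau_0}(z,\cdot)$ is at most $C\delta^{-C}$. Therefore

$$\mathrm{KL}\big(Q^\theta_{\tau_0}(z,\cdot)\|\bar\nu\big)\le\mathrm{KL}\big(Q^\theta_{\tau_0}(z,\cdot)\|Q^0_{\tau_0}(z,\cdot)\big)+C\log\frac e\delta+C\int\log(1+|z'|)\,Q^\theta_{\tau_0}(z,dz').$$

Average over $z$ and use convexity of the divergence. Since $\delta^{2s-2K+2}\tau_0\le1$, Part 1 and (22) bound the first term by $C(1+|X(0)|)^C$. Equations (21) and (22) bound the last term by $C\log(e/\delta)(1+|X(0)|)^C$.

**Part 3.** Since $\nu_\theta=\nu_\theta Q^\theta_\tau$, convexity and Part 1 give

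$$\mathrm{KL}(\nu_\theta\|\nu_\theta Q^0_\tau)\le C\eta^2\delta^{2s-2K+3}.$$

As $\tau\to\infty$, $\nu_\theta Q^0_\tau$ converges weakly to $\nu_0$, and lower semicontinuity gives the first bound. The second follows from convexity and Part 2.

**Part 4.** Apply Föllmer's inequality to the whole path in (20), conditionally on $Z(0)$. By (21) and stationarity, the conditional divergence has mean at most $CT\eta^2\delta^{2s-2K+2}$. Adding the divergence of the initial laws from Part 3 completes the proof. ∎
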